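# A Short Derivation of the Conservative Inference Rule and of Its Coherence

Claude

*Autonomous unpublished manuscript*

## Abstract

The *conservative inference rule* of Zaffalon and Miranda updates a coherent lower prevision on an observation that has been coarsened partly at random and partly by an unknown mechanism. We give a short proof of the theorem that derives this rule, under the original assumptions. No posterior expectation is computed. We only ask whether a given price is acceptable after the observation, and the superadditivity of the prior answers the question. The same approach gives a direct proof of the companion theorem, that the rule is coherent in Walley's strong sense. That proof needs neither weak coherence nor the marginal extension theorem.

## 1. Introduction

Suppose that we want to learn about a target variable $Z$ from a related fact $Y$, but are only handed an incomplete report $W$ of that fact. For example, $Z$ may be a disease and $Y$ a patient's profile, of which two entries are blank in the file. One is a test result that the laboratory lost by accident. The other is the answer to a question about smoking, which the patient withheld for reasons we do not know.

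The first blank fits the assumption of *coarsening at random* (or CAR, see Gill, Van der Laan, & Robins, 1997), under which ordinary conditioning is correct. For the second, De Cooman and Zaffalon (2004) derived the *conservative updating rule* (CUR): try every completion and keep the worst case. The *conservative inference rule* (CIR) treats both kinds of blank together. A preliminary form appears in the work of Zaffalon (2005). The general form is the main theorem of Zaffalon and Miranda (2009, Theorem 1), a paper that we abbreviate as ZM. In an appendix, ZM (Theorem 3) also prove that the rule is coherent with the assessments from which it is derived.

In this paper we prove both theorems again, in their full generality.

- The derivation of CIR is reduced to one identity and one use of superadditivity. The prior is any coherent lower prevision, the target space may be infinite, and completions of upper probability zero are allowed.

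- Coherence is obtained in two steps. A violation of coherence can only involve events of upper probability zero. However, one of these events can be made certain without affecting the violation.

The tool behind both proofs is well known. It is the description of the *regular extension* by the sign of an unconditional lower prevision (Walley, 1991, Appendix J), which is an instance of clearing denominators in fractional programming (Dinkelbach, 1967). De Cooman and Zaffalon (2004) already used it for CUR, and theirs is the closest earlier argument. We compare the proofs in Section 5.3.

Sections 2 and 3 fix the terminology, and Section 4 states the rule. The derivation is in Section 5. Coherence, which needs more notation and is not used in the derivation, is treated in Appendix A.

## 2. Coherent Lower Previsions

A *gamble* on a nonempty set $\Omega$ is a bounded real function, and $\mathcal L(\Omega)$ is the set of all gambles. We write $\mathbb I_A$ for the indicator of an event $A$.

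**Definition 1** *A functional $\underline P:\mathcal L(\Omega)\to\mathbb R$ is a* coherent lower prevision *if, for all gambles $f,g$ and all $\lambda>0$,*

(C1) $\underline P(f)\ge\inf f$;

(C2) $\underline P(\lambda f)=\lambda\underline P(f)$;

(C3) $\underline P(f+g)\ge\underline P(f)+\underline P(g)$.

*It is a* linear prevision *if (C3) always holds with equality.*

Such a functional is monotone and vanishes at $0$. Its conjugate is $\overline P(f):=-\underline P(-f)$, and we write $\overline P(A)$ for $\overline P(\mathbb I_A)$.

The lower envelope of a nonempty set of linear previsions is clearly coherent. Conversely, a coherent $\underline P$ is the lower envelope of the set $\mathcal M(\underline P)$ of linear previsions that dominate it, and also of the extreme points of this set (Walley, 1991, Sections 3.3 and 3.6). This representation is the only result about lower previsions that we take from the literature.

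**Definition 2** *The* regular extension *of $\underline P$, given an event $A$, is*
$$\underline R(f|A):=\inf\left\{\frac{P(\mathbb I_Af)}{P(A)}:P\in\mathcal M(\underline P),\ P(A)>0\right\}.$$

We use the convention $\inf\emptyset=+\infty$, so that $\underline R(f|A)$ is finite exactly when $\overline P(A)>0$. For every event $A$ and every real $\mu$,
$$\underline R(f|A)\ge\mu\iff\underline P(\mathbb I_A(f-\mu))\ge0.\tag{1}$$
Indeed, the right-hand side says that $P(\mathbb I_Af)\ge\mu P(A)$ for all $P\in\mathcal M(\underline P)$. If $P(A)=0$ this reads $0\ge0$, because $f$ is bounded. Otherwise we may divide by $P(A)$.

## 3. The Basic Setting

The setting and the assumptions are those of ZM.

### 3.1 The Domain

The target $Z$ takes values in an arbitrary nonempty set $\mathcal Z$. The fact $Y=(\bar Y,\hat Y)$ takes values in a finite set $\mathcal Y=\bar{\mathcal Y}\times\hat{\mathcal Y}$. Prior beliefs are given by a coherent lower prevision $\underline P_1$ on $\mathcal L(\mathcal Z\times\mathcal Y)$, whose regular extension we denote by $\underline R_1$.

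### 3.2 The Incompleteness Process

The observation $W=(\bar W,\hat W)$ takes values in a finite set $\mathcal W=\bar{\mathcal W}\times\hat{\mathcal W}$. It is produced by two *incompleteness processes* (IPs). The *unknown IP* turns $\bar y$ into an element of a nonempty set $\Gamma(\bar y)\subseteq\bar{\mathcal W}$. The *CAR IP* turns $\hat y$ into an element of a nonempty set $\Gamma(\hat y)\subseteq\hat{\mathcal W}$. The completions of an observation $w=(\bar w,\hat w)$ form the sets
$$\{\bar w\}^*:=\{\bar y:\bar w\in\Gamma(\bar y)\},\qquad\{\hat w\}^*:=\{\hat y:\hat w\in\Gamma(\hat y)\},\qquad\{w\}^*:=\{\bar w\}^*\times\{\hat w\}^*.$$

The unknown IP always has a choice:
$$|\Gamma(\bar y)|\ge2\quad\text{for all }\bar y\in\bar{\mathcal Y}.\tag{IP}$$
The prior rules out no observation:
$$\overline P_1(\{w\}^*)>0\quad\text{for all }w\in\mathcal W.\tag{DB}$$
These are Assumptions (IP8) and (DB1) of ZM.

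## 4. The Conservative Inference Rule

Fix $w=(\bar w,\hat w)$. For $\bar y\in\{\bar w\}^*$, consider the event
$$A_{\bar y}:=\{\bar Y=\bar y,\ \hat Y\in\{\hat w\}^*\},$$
and let $\{\bar w\}_1^*:=\{\bar y\in\{\bar w\}^*:\overline P_1(A_{\bar y})>0\}$. This set is nonempty by (DB), since the finitely many events $A_{\bar y}$ cover $\{Y\in\{w\}^*\}$.

**Definition 3 (Conservative inference rule)** *After observing $w$, assign to a gamble $g$ on $\mathcal Z$ the lower prevision*
$$\min_{\bar y\in\{\bar w\}_1^*}\underline R_1(g|A_{\bar y}).\tag{CIR}$$

In the medical example, the rule ignores the lost test, updates once for a smoker and once for a nonsmoker, and reports the smaller value.

## 5. Derivation of CIR

We now describe the joint model for $(Z,Y,W)$ and show that conditioning it on $w$ gives (CIR).

### 5.1 Modelling Beliefs

The CAR IP reports $\hat w\in\Gamma(\hat y)$ with a probability $\alpha_{\hat w}>0$ that does not depend on $\hat y$. Thus $\sum_{\hat w\in\Gamma(\hat y)}\alpha_{\hat w}=1$ for every $\hat y$.

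Beliefs about the unknown IP are *vacuous*: given $\bar y$, the lower prevision of a gamble on $\bar{\mathcal W}$ is its minimum over $\Gamma(\bar y)$. This process sees only $\bar Y$, so its extreme behaviours are the *selections*, that is, the maps $\gamma:\bar{\mathcal Y}\to\bar{\mathcal W}$ with $\gamma(\bar y)\in\Gamma(\bar y)$ for all $\bar y$. Under a selection $\gamma$, averaging $W$ out of a gamble $f$ on $\mathcal Z\times\mathcal Y\times\mathcal W$ leaves
$$f_\gamma(z,y):=\sum_{\hat v\in\Gamma(\hat y)}\alpha_{\hat v}\,f(z,y,\gamma(\bar y),\hat v).$$

The joint model $\underline P$ of ZM (Equation 13), called the *strong product*, is the lower envelope of the previsions $f\mapsto P_1(f_\gamma)$. Here $\gamma$ ranges over the selections and $P_1$ over the extreme points of $\mathcal M(\underline P_1)$. In other words,
$$\underline P(f)=\min_\gamma\underline P_1(f_\gamma).\tag{2}$$
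We denote its regular extension by $\underline R$, and write $w$ for the event $\{W=w\}$.

### 5.2 The Theorem

**Theorem 1 (ZM, conservative inference rule theorem)** *For every $w\in\mathcal W$ and every gamble $g$ on $\mathcal Z$,*
$$\underline R(g|w)=\min_{\bar y\in\{\bar w\}_1^*}\underline R_1(g|A_{\bar y}).$$
*In particular, the left-hand side is finite, so $\overline P(w)>0$.*

*Proof.* Fix $\mu\in\mathbb R$, and put $f:=\mathbb I_w(g-\mu)$ and $h_{\bar y}:=\mathbb I_{A_{\bar y}}(g-\mu)$. By definition, $f_\gamma=\alpha_{\hat w}\sum_{\bar y\in\gamma^{-1}(\bar w)}h_{\bar y}$. By (IP), each $\bar y\in\{\bar w\}^*$ can be sent either to $\bar w$ or elsewhere, so the sets $\gamma^{-1}(\bar w)$ are exactly the subsets of $\{\bar w\}^*$. Hence (2) gives
$$\underline P(f)=\alpha_{\hat w}\min_{S\subseteq\{\bar w\}^*}\underline P_1\Big(\sum_{\bar y\in S}h_{\bar y}\Big).\tag{3}$$
By superadditivity (C3), all the terms of this minimum are nonnegative if and only if those indexed by singletons are:
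$$\underline P(f)\ge0\iff\underline P_1(h_{\bar y})\ge0\ \text{ for all }\bar y\in\{\bar w\}^*.$$
Applying (1) to both sides,
$$\underline R(g|w)\ge\mu\iff\underline R_1(g|A_{\bar y})\ge\mu\ \text{ for all }\bar y\in\{\bar w\}^*.$$
Since $\mu$ is arbitrary, $\underline R(g|w)=\min_{\bar y\in\{\bar w\}^*}\underline R_1(g|A_{\bar y})$. The terms with $\bar y\notin\{\bar w\}_1^*$ equal $+\infty$ and can be dropped. $\square$

### 5.3 Comparison with Earlier Proofs

ZM prove two opposite inequalities between infima of precise posteriors. For each they construct an auxiliary joint prevision and check that a denominator is positive. One of the inequalities also needs the mediant inequality (their Lemma 3), and the positivity of $\overline P(w)$ is a separate statement (their Proposition 1). Moreover, their computation concerns previsions of product form, whereas the regular extension ranges over the closed convex hull of these, so one must also know that the two infima agree.

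None of these steps occurs above. We keep ZM's observation that (IP) lets a selection isolate a single completion. But we work with the lower previsions themselves, where the job of the mediant inequality is done by an axiom, (C3). Both inequalities, the null completions and the positivity of $\overline P(w)$ are then covered by one equivalence.

De Cooman and Zaffalon (2004, Theorem 5) also start from (1). Their joint model is assembled from a marginal for the fact and a conditional for the target given the fact, which lets them evaluate it one fact at a time. A general $\underline P_1$ has no such decomposition. They also assume a finite target space, no CAR component, and positive upper probability for every completion. The point of our argument is that the minimum in (3) need not be evaluated. Only its sign matters, and (C3) determines that sign for every prior.

## 6. Conclusions

An unknown IP can confine a bet that is contingent on the observation to any set of completions it likes. A price is therefore acceptable only if it is acceptable on each completion. This is also sufficient, because sums of acceptable bets are acceptable. Theorem 1 says no more than this.

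The argument also shows where a stronger rule would have to differ. If knowledge about the IP excludes some selections, Equation (3) still holds, with $S$ restricted to the remaining sets $\gamma^{-1}(\bar w)$. The updating rule stays the same as long as all singletons remain available.

## Appendix A. Coherence of CIR

Consider variables $X_1,\dots,X_n$ with values in arbitrary nonempty sets, and let $\Omega$ be the product of these sets. For $J\subseteq\{1,\dots,n\}$, let $\mathcal X_J$ be the space of $X_J:=(X_i)_{i\in J}$, and let $\mathcal K_J$ be the set of gambles that depend only on $X_J$. We identify $z\in\mathcal X_J$ with the event $\{X_J=z\}$. For $J=\emptyset$, the only such event is $\Omega$.

For disjoint $O$ and $I$, a *separately coherent* conditional lower prevision $\underline P(X_O|X_I)$ is a family of coherent lower previsions $\underline P(\cdot|z)$ on $\mathcal L(\mathcal X_O)$, one for each $z\in\mathcal X_I$. It acts on $f\in\mathcal K_{O\cup I}$ by $\underline P(f|z):=\underline P(f(\cdot,z)|z)$. Put
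$$G(f|z):=\mathbb I_z(f-\underline P(f|z)),\qquad G(f|X_I):=\sum_{z\in\mathcal X_I}G(f|z),\qquad S(f):=\{z\in\mathcal X_I:\mathbb I_zf\ne0\}.$$

**Definition 4 (Walley, 1991, Section 7.1.4; ZM, Definition 12)** *Consider finitely many separately coherent $\underline P_j(X_{O_j}|X_{I_j})$, $j\ge1$. Choose gambles $f_j\in\mathcal K_{O_j\cup I_j}$, an index $j_0$, a gamble $f_0\in\mathcal K_{O_{j_0}\cup I_{j_0}}$ and $z_0\in\mathcal X_{I_{j_0}}$, and set*
$$H:=\sum_{j\ge1}G_j(f_j|X_{I_j})-G_{j_0}(f_0|z_0),\qquad\mathcal B:=\{z_0\}\cup\bigcup_{j\ge1}S_j(f_j).$$
*Call this choice a* violation *if $\sup_BH<0$ for every event $B\in\mathcal B$. The conditional lower previsions are* coherent *if there is no violation.*

A collection $\underline P_1(X_{O_1}|X_{I_1}),\dots,\underline P_m(X_{O_m}|X_{I_m})$ is of *type A1$^+$* when the sets $O_j$ partition $\{1,\dots,n\}$ and the graph with an arc $i\to j$ whenever $O_i\cap I_j\ne\emptyset$ is acyclic. Fix any topological numbering of this graph, so that
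$$I_j\subseteq O_1\cup\dots\cup O_{j-1}\quad\text{for all }j\le m.\tag{4}$$

For every $j$ and every $z\in\mathcal X_{I_j}$, choose an extreme point $P_j(\cdot|z)$ of $\mathcal M(\underline P_j(\cdot|z))$. Let $T_j$ be the positive linear operator on $\mathcal L(\Omega)$ that averages over $X_{O_j}$ with $P_j(\cdot|X_{I_j})$, keeping the other variables fixed. By (4), $P(f):=T_1\cdots T_mf$ is a constant. We call the resulting linear prevision $P$ a *product*. The *strong product* $\underline P$ is the lower envelope of all products.

Since $T_i$ fixes every gamble that does not depend on $X_{O_i}$,
$$P(f)=T_1\cdots T_{j-1}\big(P_j(f|X_{I_j})\big)\quad\text{for }f\in\mathcal K_{O_j\cup I_j}.\tag{5}$$

Now append finitely many *updates* to the collection, possibly none. For $j=m+1,\dots,m+k$, take disjoint $O_j,I_j$ such that $\mathcal X_{I_j}$ is finite and $\overline P(z)>0$ for all $z\in\mathcal X_{I_j}$, and let $\underline P_j(f|z):=\underline R(f|z)$ be the regular extension of $\underline P$. Updates are separately coherent, being lower envelopes of linear previsions. Note that $\underline P$ itself is the update with $I_j=\emptyset$ and $O_j=\{1,\dots,n\}$.

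**Lemma 1** *Let $1\le j\le m+k$, $f\in\mathcal K_{O_j\cup I_j}$, $z\in\mathcal X_{I_j}$ and $\delta>0$. Then:*

1. *$\underline P(G_j(f|X_{I_j}))\ge0$.*

2. *If $\underline P(G_j(f|z)-\delta\mathbb I_z)\ge0$, then $\overline P(z)=0$.*

*Proof.* Let $j>m$. Taking $\mu=\underline R(f|z)$ in (1) gives $\underline P(G_j(f|z))\ge0$. Summing over the finitely many $z$ and using (C3) proves the first statement. Taking $\mu=\underline R(f|z)+\delta$ shows that the premise of the second never holds.

Let $j\le m$, and let $P$ be a product. By (5),
$$P(G_j(f|X_{I_j}))=T_1\cdots T_{j-1}\big(P_j(f|X_{I_j})-\underline P_j(f|X_{I_j})\big)\ge0,$$
which proves the first statement. Under the premise of the second, (5) also gives
$$0\le P(G_j(f|z)-\delta\mathbb I_z)=P(z)\,\big[P_j(f|z)-\underline P_j(f|z)-\delta\big].$$
The factor $P(z)=T_1\cdots T_{j-1}\mathbb I_z$ does not depend on $P_j(\cdot|z)$, and we can choose $P_j(\cdot|z)$ to make the bracket negative. Hence $P(z)=0$ for every product. $\square$

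**Theorem 2 (ZM, Theorem 3)** *A separately coherent collection of type A1$^+$, its strong product, and any finite number of its updates are together coherent.*

*Proof.* Count the strong product among the updates, and suppose that there is a violation.

*Step 1: every event in $\mathcal B$ has upper probability zero.* For $B\in\mathcal B$, put $\delta_B:=-\sup_BH>0$. The gamble $H$ is negative on the union of $\mathcal B$ and zero elsewhere, so $H\le-\delta_B\mathbb I_B$. By monotonicity, (C3) and the first part of Lemma 1,
$$\underline P\big(G_{j_0}(f_0|z_0)-\delta_B\mathbb I_B\big)\ge\underline P\Big(\sum_jG_j(f_j|X_{I_j})\Big)\ge0.\tag{6}$$
For $B=z_0$, the second part of Lemma 1 gives $\overline P(z_0)=0$. Every product $P$ therefore has $P(G_{j_0}(f_0|z_0))=0$, and then (6) forces $P(B)=0$ for every $B\in\mathcal B$.

*Step 2: one event in $\mathcal B$ can be made certain.* The conditioning events of the updates have positive upper probability. By Step 1, $j_0\le m$ and $f_j=0$ for all $j>m$, so we may discard the updates.

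Let $r$ be the least index such that $r=j_0$ or $f_r\ne0$. Then $\mathcal B$ contains an event $B=\{X_{I_r}=x_{I_r}\}$ for some $x\in\Omega$. For every $i<r$ and every $z\in\mathcal X_{I_i}$, replace $\underline P_i(\cdot|z)$ by the point mass at $x_{O_i}$. The new collection is separately coherent and of type A1$^+$. The replaced members contribute nothing to $H$ or $\mathcal B$, so the violation persists.

By (4), the strong product of the new collection gives $B$ probability one. This contradicts Step 1, applied to the new collection. $\square$

**Corollary 1** *Let the prior of Section 3.1 be the $(Z,Y)$-marginal of the strong product of a separately coherent A1$^+$ collection not involving $W$. (The collection may consist of the prior alone.) Then the conditional lower prevision defined by (CIR) is coherent with this collection, the two IP models, their joint strong product, and any finite number of further updates.*

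*Proof.* Append the vacuous model for $\bar W$ given $\bar Y$ and the CAR model for $\hat W$ given $\hat Y$. The collection remains of type A1$^+$. Choosing extreme points for the two new members amounts to choosing a selection $\gamma$, and their operators then turn $f$ into $f_\gamma$. So the joint strong product has $(Z,Y,W)$-marginal (2), and by (1) its regular extension to $Z$ given $W$ depends only on this marginal. Theorem 1 shows that (CIR) is an update, and Theorem 2 applies. $\square$

**Remark 1** The idea behind Step 1, that a violation cannot involve an event of positive probability, is present in ZM's proof and, for finite spaces, in the work of Miranda (2009). The coherence of the collection without updates is due to Miranda and Zaffalon (2009). The replacement in Step 2 is formally an intervention in the sense of Pearl (2000).

ZM's proof of Theorem 2 builds dominating conditional linear previsions for all the updates, case by case. It relies on the generalised marginal extension theorem (Miranda & De Cooman, 2007), a characterisation of weak coherence (Miranda & Zaffalon, 2009, Theorem 1), and Theorems 6.5.4, 7.1.5 and 8.1.6 of Walley (1991). The proof above uses none of these. $\diamond$
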